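# How Far Can the Covariate Shift Be Bootstrapped? Only the Square Root Is Always Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted COP-TD (Gelada and Bellemare 2019) learns an off-policy correction ratio by bootstrapping. Its convergence guarantee requires a discount $\beta<K^{-1/2}$, where $K$ is a concentration coefficient. We determine how far this guarantee can be improved by changing the output nonlinearity, the loss, or the prediction-dependent replay priority. Stability is decided by a two-point inequality. When it holds, the expected update is monotone on every problem. When it fails, there is a problem with at most three features on which learning does not converge, even with soft normalization. No priority stabilizes a linear, softplus or log-linear model at any discount, and the model $c=(\phi^\top w)^p$ can be stabilized exactly when $\beta\le 4(p-1)/p^2$. Up to affine changes, just one rule is stable at every discount. It models the square root of the ratio and divides the TD error by that root. Every other rule fails with $K=1+O(1-\beta)$. We give a projection-free version of this rule that converges almost surely, and bound its error independently of $K$.

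## Introduction

Off-policy learning can be corrected by weighting each state by the ratio of its target and behavior frequencies. Hallak and Mannor (2017) learn this ratio with a backward temporal-difference rule, COP-TD. Gelada and Bellemare (2019) add a discount and prove that the projected operator contracts when the discount is small relative to a concentration coefficient. They also report instability when the ratio is trained with prioritized sampling, and leave open which distribution it should be trained on.

Later work has approached this instability in three ways. Jiang et al. (2021) clip the importance weights or add a Monte Carlo loss, paying in bias or variance. GradientDICE (Zhang, Liu, and Whiteson 2020) solves a saddle-point problem with a second weight vector, and converges under a nonsingularity or ridge assumption. Closest to this paper, van der Laan and Kallus (2026) keep the bootstrap but use a log-ratio model and a KL projection. Their method, FORE, converges when the true ratio is representable. Otherwise it is shown to approach a neighborhood of that ratio, with a constant that depends on the range of the model.

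These results do not say which bootstrapping rules are stable for *arbitrary* features, as on-policy TD is (Tsitsiklis and Van Roy 1997). We answer this for one-step rules that act on the current predictions. The answer is mostly a lower bound. With a single exception, no such rule improves the order of the distribution shift that Gelada and Bellemare's theorem tolerates. Our construction also shows that FORE can have several fixed points. The exceptional rule needs no concentration coefficient at all.

## Background

Consider a finite MDP with a behavior policy $\mu$ and a target policy $\pi$ that $\mu$ covers. The behavior chain is ergodic with stationary distribution $d>0$, and $P$ is the transition matrix under $\pi$. Samples $(s,a,s')$ are independent, with $s\sim d$ and $a\sim\mu(\cdot\,|\,s)$. We write $\rho=\pi(a|s)/\mu(a|s)$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are weighted by $d$, while $|\cdot|$ is Euclidean.

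For $\beta\in(0,1)$, written $\hat\gamma$ by Gelada and Bellemare, the discounted COP operator is
$$Y_\beta c=\beta Yc+1-\beta,\qquad (Yc)(s')=\sum_s\frac{d(s)P(s,s')}{d(s')}\,c(s).$$
Its unique fixed point $c^*$ is the *true ratio*. It satisfies $c^*\ge1-\beta$ and $\langle c^*,1\rangle=1$. The concentration coefficient is $K=\max_{s'}(Y1)(s')\ge1$.

An *instance* is a triple $(d,P,\Phi)$, where $\Phi$ has rows $\phi(s)\in\mathbb R^k$. We may choose $d$ and $P$ freely.

**Lemma 1.** *For any distribution $d>0$, stochastic matrix $P$ and $\bar\rho>K$, the pair $(d,P)$ arises from a two-action MDP with $\rho\le\bar\rho$. If $\bar\rho=2$, the behavior policy is uniform.*

### Discounted COP-TD with Linear Approximation

With $c=\Phi w$, discounted COP-TD moves $w$ along $\delta\,\phi(s')$, where
$$\delta=\beta\rho\,c(s)+1-\beta-c(s').$$
Gelada and Bellemare prove that the projected operator contracts if $\beta^2K<1$. They also propose the soft normalization penalty $\mathcal L=\frac12(\langle c,1\rangle-1)^2$, which we allow with any weight $\eta\ge0$. A backward, many-state version of the $\theta\to2\theta$ example (Tsitsiklis and Van Roy 1996) shows that their threshold is exact.

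**Proposition 1.** *For every $\kappa>\beta^{-2}$ there is a two-feature instance with $K=\kappa$ and $c^*$ representable on which the expected dynamics diverge from almost every starting point, for every $\eta\ge0$.*

Any improvement must therefore come from changing the rule.

## The Link and Priority Approach

**Definition 1.** A *rule* consists of an open interval $I$ and two $C^2$ functions $\sigma,g:I\to(0,\infty)$, with $\sigma'>0$ and $1\in\sigma(I)$. We call $\sigma$ the *link* and $g$ the *priority*. With $u=\Phi w$ and $c=\sigma(u)$, the update is
$$w\leftarrow w+\alpha\,g(u(s'))\,\delta\,\phi(s').\tag{1}$$
The rule is *affine* if $\sigma$ is affine and $g$ is constant.

Discounted COP-TD is affine. Prioritizing transitions by a function of $c(s')$ multiplies $g$ by that function, up to normalization. The semi-gradient of a Bregman loss with generator $\varphi$ has $g=\varphi''(\sigma)\sigma'$. In particular, the online Poisson-loss form of FORE has $\sigma=\exp$ and $g=1$.

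Apart from the positivity and smoothness of $g$, the form (1) is forced by correctness in the tabular case.

**Proposition 2.** *Let $\sigma(I)=(1-\beta,\infty)$. Consider an update direction*
$$A(u(s),u(s'),\rho)\,\phi(s)+B(u(s),u(s'),\rho)\,\phi(s')$$
*with $A,B$ continuous. Suppose that with tabular features it has mean zero at the true ratio, in every MDP with $c^*>1-\beta$. Then there is a function $g$ such that its mean always equals that of (1).*

### An Exact Stability Criterion

Put $h=1/g$ and $N=(\sigma-1+\beta)g$. On the convex domain $\Omega=\{w:u(s)\in I\text{ for all }s\}$, the expected update is
$$F(w)=\sum_{s,s'}d(s)P(s,s')\Big[\beta\,\sigma(u(s))\,g(u(s'))\,\phi(s')-N(u(s))\,\phi(s)\Big].\tag{2}$$
With soft normalization it becomes $F_\eta=F-\eta\nabla\mathcal L$. The *expected dynamics* are $\dot w=F_\eta(w)$.

A rule is *monotone at $\beta$* if $(F(w)-F(\tilde w))^\top(w-\tilde w)\le0$ on every instance, for all $w,\tilde w\in\Omega$. Two trajectories of $F$ then never move apart. This is the property behind the stability of on-policy TD.

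To describe failure, call a compact set $T$ with nonempty interior a *trap* if $F_\eta$ has no zero in $T$ and points strictly inward on its boundary. Precisely, $T=\{w\in U:H_i(w)\le0\text{ for all }i\}$ for an open $U\subseteq\Omega$ and finitely many $C^1$ functions $H_i$, with $\nabla H_i^\top F_\eta<0$ at the points of $T$ where $H_i=0$.

**Lemma 2.** *Started in a trap, the expected dynamics stay there and the predictions do not converge. With probability arbitrarily close to one, the predictions of the sampled algorithm also fail to converge, provided $\sum\alpha_t=\infty$ and $\sum\alpha_t^2$ is small enough.*

Our main result says that a rule which is not monotone actually fails.

**Theorem 1.** *A rule is monotone at $\beta$ if and only if*
$$h'(y)>0\quad\text{and}\quad 4\,\sigma(x)\,N'(x)\,h'(y)\ \ge\ \beta\,\sigma'(x)^2\qquad\text{for all }x,y\in I.\tag{3}$$
*Suppose (3) fails and the rule is not affine. Then there is $K_0<\infty$ such that, for every $\eta\ge0$:*

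*(a) some three-feature instance with $K\le K_0$ has a trap;*

*(b) some three-feature instance has two stationary points with different predictions.*

Affine rules violate (3), and they diverge on the example of Proposition 1. For the others, the proof uses the fact that expected updates add when MDPs are placed side by side. One violation of (3) lets us assemble any linear planar vector field, and nonlinearity of the rule supplies the quadratic terms needed for an oscillation.

### The Effect of the Link

We can eliminate the priority from (3) and ask which links can be stabilized at all.

**Corollary 1.** *If a rule is monotone at $\beta$, then for all $x_0<x$ in $I$ with $\sigma(x_0)\ge1-\beta$,*
$$\beta\,(x-x_0)\int_{x_0}^x\frac{\sigma'(t)^2}{\sigma(t)}\,dt\ \le\ 4\big(\sigma(x)-\sigma(x_0)\big).\tag{4}$$
*For the following links, the discounts at which some priority is monotone are exactly as listed.*

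| Link $\sigma(x)$ | Discounts |
|---|---|
| $x^p$ on $(0,\infty)$, $0<p\le1$ | none |
| $e^x$ or $\log(1+e^x)$ on $\mathbb R$ | none |
| $x^p$ on $(0,\infty)$, $p>1$ | $\beta\le4(p-1)/p^2$, attained by $g=1/x$ |

For the linear model, then, no prediction-dependent sampling distribution is safe. Bounding the outputs helps little. For both $\sigma(x)=x$ and $\sigma(x)=e^x$, inequality (4) fails once the range extends from $1-\beta$ to beyond $(1-\beta)e^{4/\beta}$. At $\beta=0.99$, the value in Gelada and Bellemare's five-game experiment, that upper limit is below $0.57$.

The obstruction also applies to fitted iterations. In our setting, the population FORE recursion maps $c$ to the KL projection of $Y_\beta c$ onto $\{e^u/\langle e^u,1\rangle:u\in\mathcal H\}$.

**Corollary 2.** *For every $\beta\in(0,1)$ there are $(d,P)$ and a compact convex two-parameter class $\mathcal H$ for which this recursion has two distinct fixed points. In particular, it is not a contraction in any metric.*

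### Discounts Close to One

**Theorem 2.** *A rule is monotone at every $\beta<1$ if and only if*
$$\sigma(x)=(ax+b)^2,\qquad g(x)=\frac{g_0}{ax+b},$$
*with $a,g_0>0$ and $ax+b>0$ on $I$. Every other rule has constants $\beta_0<1$ and $M<\infty$ with the following property. For all $\beta\in[\beta_0,1)$ and $\eta\ge0$, it has a trap, or diverges, on an instance with at most three features and*
$$K\le1+M(1-\beta).$$

The original guarantee covers $K<\beta^{-2}\approx1+2(1-\beta)$. Apart from the exceptional rule, a fixed choice of link, loss and priority can improve only the constant 2. By Lemma 1, for $\beta$ near one the failure occurs with two actions and a uniformly random behavior policy.

## A Convergent COP-TD

Theorem 2 leaves one candidate, with $c=u^2$:
$$w\leftarrow w+\alpha\left[\frac{\beta\rho\,u(s)^2+1-\beta}{u(s')}-u(s')\right]\phi(s').\tag{5}$$
This is the semi-gradient of the Poisson loss used by van der Laan and Kallus, applied to a squared linear model. Such models are classical in density estimation (Good and Gaskins 1971). They have also been used to enforce positivity in saddle-point ratio estimation, where Zhang, Liu, and Whiteson (2020) show that they create spurious stationary points.

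### The Square-Root Learning Rule

A sampled step of (5) can make $u(s')$ nonpositive. To avoid a projection step, we truncate the identity $a^2/x=\max_t(2ta-t^2x)$, which holds for $x>0$.

**Definition 2.** For $0<R<\infty$ and $a,x\in\mathbb R$, let
$$q_R(a,x)=\max_{0\le t\le R}\,(2ta-t^2x).$$
For $x>0$, let $q_\infty(a,x)=a^2/x$. The *square-root COP-TD* rule is
$$w\leftarrow w+\alpha\Big[\beta\rho\,q_R(u(s),u(s'))+(1-\beta)\,q_R(1,u(s'))-u(s')\Big]\phi(s').\tag{6}$$

For finite $R$ and $x>0$, the maximizer is $a/x$ clipped to $[0,R]$. For $x\le0$ it is an endpoint. An update therefore costs $O(k)$. When $R=\infty$ we recover (5), and we then assume that $\Omega=\{w:\Phi w>0\}$ is nonempty.

**Lemma 3.** *Wherever $q_R$ is defined,*
$$x\,q_R(a,x)\le a^2,\qquad \big(q_R(a,x)-q_R(b,y)\big)(x-y)\le(a-b)^2.$$

For $R=\infty$ this is an inequality of Picone type. The idea that dividing by a square root produces a monotone operator comes from elliptic equations (Díaz and Saá 1987; see Brasco and Franzina 2014 for discrete forms).

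**Theorem 3.** *Let $\Phi$ have full column rank, $\beta\in(0,1)$ and $R\in(0,\infty]$. On every instance:*

*(a) Freezing $u(s)$ in (6) and solving for the stationary weights defines a $\sqrt\beta$-contraction in the norm $\|\Phi w\|$.*

*(b) The expected update has a unique zero $\hat w$, to which the expected dynamics converge exponentially.*

*(c) If $R<\infty$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the iterates of (6) converge to $\hat w$ almost surely from any starting point.*

Part (a) replaces Gelada and Bellemare's contraction factor $\beta\sqrt K$ by $\sqrt\beta$. It needs no normalization and no assumption that the ratio is representable.

### Quality of the Fixed Point

Write $\hat u=\Phi\hat w$ and $u^*=\sqrt{c^*}$. Distances between square roots of ratios are Hellinger distances between the corresponding state measures. Let
$$\varepsilon^*=\min\{\|v-u^*\|:v\in\operatorname{span}\Phi,\ v\ge0\}.$$

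**Theorem 4.** *If $R^2\ge\max_sc^*(s)/(1-\beta)$, then $\|\hat u\|\le1$ and*
$$\|\hat u-u^*\|\le\frac{2}{1-\sqrt\beta}\,\varepsilon^*\le\frac{4}{1-\beta}\,\varepsilon^*.$$
*For every $\beta\ge3/4$ and $R=\infty$, there is a two-feature instance with $\|\hat u-u^*\|\ge\varepsilon^*/(10(1-\beta))>0$.*

By Cauchy–Schwarz, reweighting any reward in $[-1,1]$ by $\hat u^2$ instead of $c^*$ changes its mean by at most $8\varepsilon^*/(1-\beta)$. The factor depends on $\beta$ alone. For comparison, the FORE bound has a factor $(1-\beta)^{-1}$ in KL divergence, which behaves like a squared distance. Its horizon dependence is thus better, but its constant depends on the range of the model.

## Conclusion

We have characterized the stable one-step rules for bootstrapping the covariate shift. Changing the sampling distribution cannot repair the linear or log-linear model. The model and the weighting must change together, and only one pairing works at every discount.

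The lower bounds do not cover traces, second weight vectors, or priorities computed directly from the features. Our traps establish nonconvergence rather than large error, and do not require the true ratio to be representable. The positive results concern the ratio learner with fixed features and independent samples. We have not analyzed a value learner coupled to it, and we report no experiments.

## Supplementary Material

### Proof of Lemma 1

Let action 1 follow $P$, and let action 0 jump to the distribution $\nu=(\bar\rho d-P^\top d)/(\bar\rho-1)$, which is positive. The target policy always takes action 1. The behavior policy takes it with probability $1/\bar\rho$. The behavior chain has positive entries and maps $d$ to $P^\top d/\bar\rho+(1-1/\bar\rho)\nu=d$. ∎

### Proof of Proposition 1

Take states $(i,\pm)$ for $0\le i\le n$, with $d(i,\pm)=\kappa^{-i}/Z$. Let $P$ send $(i,\pm)$ to $(i+1,\pm)$ for $i<n$, and $(n,\pm)$ to $(0,\pm)$. Then $K=\kappa$. Use the features $\phi_1=c^*$ and $\phi_2(i,\pm)=\pm\kappa^{i/2}$.

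The functions $1$, $c^*$ and $Yc^*$ do not depend on the sign, so they are orthogonal to $\phi_2$. The penalty therefore does not act on $w_2$, and $\dot w_2=\lambda w_2$ with
$$\lambda=\beta\langle\phi_2,P\phi_2\rangle-\|\phi_2\|^2\ge\tfrac2Z\big(\beta n\sqrt\kappa-n-1\big).$$
This is positive for large $n$. For any other affine rule, extended to $\mathbb R$, take $\phi_1=\sigma^{-1}(c^*)$. Then $\lambda$ is multiplied by the positive constant $g\sigma'$. ∎

### Proof of Proposition 2

Fix $y\in I$ and put $\delta_y(x,\rho)=\beta\rho\sigma(x)+1-\beta-\sigma(y)$. Let $m,m'$ be finitely supported laws of $(x,\rho)\in I\times[0,\infty)$ with $\mathbb E_m\delta_y=0$ and $\mathbb E_{m'}\rho=1$. We claim that
$$\mathbb E_{m'}A(y,x,\rho)+\mathbb E_mB(x,y,\rho)=0.\tag{7}$$

Create a state $s_x$ of small mass $\kappa$ for each $x$ in the supports, and one state holding the remaining mass. Let every row of $P$ equal a positive distribution $\nu$ with $\nu(s_x)=\kappa(\sigma(x)-1+\beta)/\beta$. Then $c^*(s_x)=\sigma(x)$. Realize this pair by Lemma 1.

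Now add a state $o$. For each atom $(x,\rho)$ of $m$, add an action from $s_x$ to $o$ with behavior probability $\epsilon\, m(x,\rho)$ and target probability $\rho$ times that, rescaling the old actions. For each atom of $m'$, add an action from $o$ to $s_x$ with behavior probability $m'(x,\rho)$ and target probability $\rho$ times that.

As $\epsilon\to0$, the old masses and ratios converge to their original values. The law of the transition entering $o$ converges to $m$, so $c^*(o)\to\sigma(y)$. Dividing coordinate $o$ of the mean update by $d(o)$ and taking the limit gives (7).

Suppose a function $f$ has mean zero under every finitely supported law that gives $\ell$ mean zero, and that $\ell$ takes both signs. Testing one-point and two-point laws shows that $f$ is a multiple of $\ell$. Since $m$ and $m'$ vary independently in (7), it follows that
$$A(y,x,\rho)=a(y)+b(y)(\rho-1),\qquad B(x,y,\rho)=-a(y)+g(y)\,\delta_y(x,\rho)$$
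for some functions $a,b,g$. In the mean update, the $b$ term vanishes because $\mathbb E[\rho\,|\,s]=1$. The $a$ terms cancel because $s$ and $s'$ both have law $d$. ∎

### Proof of Lemma 2

The strict inequalities keep the flow in $T$. The field depends on $w$ only through $\Phi w$. If the predictions converged, $F_\eta(w(t))$ would therefore converge, and by compactness its limit would be nonzero. Then $w(t)$ would be unbounded, a contradiction.

For the sampled algorithm, estimate $\nabla\mathcal L$ without bias from two independent states, as Gelada and Bellemare do. By compactness, choose $r>0$ such that:

- the closed $r$-neighborhood $T_r$ of $T$ lies in $\Omega$ and contains no zero of $F_\eta$;
- $\nabla H_i(w)^\top F_\eta(w')<0$ whenever $w\in T$, $H_i(w)=0$ and $|w-w'|\le r$.

Let $M_t$ be the sum of the step-weighted noise terms, stopped when the iterates leave $T_r$. The noise is bounded on $T_r$, so Doob's inequality gives $\sup_t|M_t|\le r/2$ with probability $1-O(\sum\alpha_t^2)$. We may also assume $\alpha_t\max_{T_r}|F_\eta|\le r/2$.

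On this event, up to the stopping time, $\tilde w_t=w_t-M_t$ satisfies $\tilde w_{t+1}=\tilde w_t+\alpha_tF_\eta(w_t)$. Suppose $\tilde w_t\in T$. The segment from $\tilde w_t$ to $\tilde w_{t+1}$ stays within $r$ of $w_t$, so it points inward at any boundary point it meets. Hence $\tilde w_{t+1}\in T$ and $w_{t+1}\in T_r$. By induction the process never stops. Convergence of the predictions would again make $\tilde w_t$ unbounded. ∎

### Proof of Theorem 1

**Step 1: the criterion.** Differentiating (2) in a direction $v$, with $f=\Phi v$, gives
$$v^\top\nabla F(w)\,v=-\sum_{s,s'}d(s)P(s,s')\,Q_{u(s),u(s')}\big(f(s),f(s')\big),$$
where, using $g'=-h'g^2$,
$$Q_{x,y}(a,b)=N'(x)\,a^2-\beta\sigma'(x)\,a\,(g(y)b)+\beta\sigma(x)h'(y)\,(g(y)b)^2.$$
The cross coefficient is nonzero. So $Q_{x,y}$ is positive semidefinite exactly when (3) holds at $(x,y)$. Since $\Omega$ is convex, (3) implies monotonicity.

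Conversely, suppose $Q_{x,y}(a,b)<0$. Take two states with masses $1-\epsilon$ and $\epsilon$, both moving to the second, and use tabular features. At $w=(x,y)$ and $v=(a,b)$, the form $v^\top\nabla F\,v$ tends to $-Q_{x,y}(a,b)>0$ as $\epsilon\to0$. The rule is therefore not monotone.

From now on, assume that (3) fails and the rule is not affine. Let $x_1=\sigma^{-1}(1)$.

**Step 2: a cone of planar fields.** We temporarily allow *offset instances*, with $u(s)=x(s)+f(s)^\top z$ and $z$ in the closed unit disk $\mathbb D\subset\mathbb R^2$. Their field is (2) with $f$ in place of $\phi$. An *edge field* is
$$E(z)=\beta\,\sigma(x+p^\top z)\,g(y+p'^\top z)\,p'-N(x+p^\top z)\,p,$$
where both arguments lie in $I$ throughout $\mathbb D$. Let $\mathcal C$ be the convex cone generated by edge fields, closed in the uniform norm on $\mathbb D$.

Every member of $\mathcal C$ is a uniform limit of positive multiples of fields of offset instances. Indeed, given a convex combination $\sum_j\lambda_jE_j$, create two states for each $j$, carrying $(x_j,p_j)$ and $(y_j,p_j')$. Give them masses $(1-\epsilon)\lambda_j$ and $\epsilon\lambda_j$, and let both move to the second. The resulting field is $\sum_j\lambda_jE_j+O(\epsilon)$.

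We claim that *$\mathcal C$ contains every affine field plus the gradient of any cubic form.* Put
$$\psi(t)=\beta\,\sigma(x+at)\,g(y+bt)\,b-N(x+at)\,a.$$
Taking $p=\epsilon av$ and $p'=\epsilon bv$ shows that, for any $v\in\mathbb R^2$ and small $\epsilon>0$, the cone contains
$$\psi(\epsilon v^\top z)\,v=\psi(0)v+\epsilon\psi'(0)(v^\top z)v+\tfrac12\epsilon^2\psi''(0)(v^\top z)^2v+o(\epsilon^2).$$

*Constants.* With $a=0$ and $b=1$ we have $\psi(0)>0$. Letting $\epsilon\to0$ gives every constant field.

*Symmetric linear fields.* Subtracting the constant and dividing by $\epsilon$ gives $\psi'(0)vv^\top z\in\mathcal C$. Here $\psi'(0)=-Q_{x,y}(a,b)$, which is positive for some choice because (3) fails. For $x=y=x_1$ and $a=b=1$ it equals $-(1-\beta)g(x_1)\sigma'(x_1)<0$. Both signs occur, so we obtain every symmetric matrix.

*All linear fields.* Take $p=\epsilon e_1$ and $p'=\pm\epsilon e_2$, subtract the constant and divide by $\epsilon^2$. The limit is linear, with a lower triangular matrix whose off-diagonal entry is $\pm\beta\sigma'(x)g(y)\ne0$. Together with the symmetric matrices, these generate all matrices.

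*Gradients of cubics.* The quantity $\psi''(0)$ is a cubic form in $(a,b)$. Its $a^2b$ coefficient is $\beta\sigma''(x)g(y)$, and its $ab^2$ coefficient is $2\beta\sigma'(x)g'(y)$. As the rule is not affine, $\psi''(0)\ne0$ for some choice. Subtracting the affine part and using both $v$ and $-v$ gives $\pm\nabla(v^\top z)^3\in\mathcal C$. Cubes of linear forms span the cubic forms, which proves the claim.

**Step 3: an oscillating member of the cone.** We use a Hopf bifurcation, verified directly. By Step 2, the cone contains
$$G_0(z)=\big(\lambda z_1-2z_2,\ \tfrac12z_1+\lambda z_2\big)+\nabla\big(\tfrac13z_1^3+2z_1^2z_2\big).$$
In the coordinates $\xi=z_1$ and $\zeta=2z_2$, its flow is
$$\dot\xi=\lambda\xi-\zeta+\xi^2+2\xi\zeta,\qquad\dot\zeta=\xi+\lambda\zeta+4\xi^2.$$
Let $r^2=\xi^2+\zeta^2$ and
$$V=\tfrac12r^2+2\xi^3-\xi^2\zeta-\tfrac23\zeta^3+\tfrac52\xi^4-3\xi^3\zeta+\xi\zeta^3.$$
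Expanding gives
$$\dot V=\lambda\big[r^2+O(r^3)\big]-\big[\xi^4+\zeta^4+O(r^5)\big],\qquad \xi\dot\zeta-\zeta\dot\xi=r^2+O(r^3),$$
with remainders independent of $\lambda$.

Choose $r_0\le1$ so that $V$, both brackets and $\xi\dot\zeta-\zeta\dot\xi$ are positive for $0<r\le r_0$, and work within $r\le r_0$. Fix $0<v_2<\min_{r=r_0}V$. Take $\lambda>0$ small enough that $\dot V<0$ on $\{V=v_2\}$. Then take $v_1\in(0,v_2)$ small enough that $\dot V>0$ on $\{V=v_1\}$.

On the compact set $\mathcal A=\{r<r_0,\ v_1\le V\le v_2\}$, the field $G_0$ has no zero and points strictly inward. These properties survive small uniform perturbations and positive scaling. We can therefore fix an offset instance whose field $G$ has them.

**Step 4: an anchor.** We need a one-feature instance with $K\le2$ on which the weight $w_0=1$ gives the true ratio, and whose scalar field $A$ has $A'(1)<0$.

If $x_1\ne0$, use one state with feature $x_1$. Then $A'(1)=-(1-\beta)g(x_1)\sigma'(x_1)x_1^2<0$.

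If $x_1=0$, use $d=(\frac12,\frac12)$ and let both rows of $P$ equal $\nu=(\frac{1+\kappa}2,\frac{1-\kappa}2)$. Then $c^*=1\pm\beta\kappa$. Take the feature
$$x=\sigma^{-1}(c^*)=\pm\beta\kappa/\sigma'(0)+O(\kappa^2).$$
Since $Y_\beta c-c$ vanishes at $w_0=1$,
$$A'(1)=\beta\Big(\sum\nu\,g(x)x\Big)\Big(\sum d\,\sigma'(x)x\Big)-\sum d\,g(x)\sigma'(x)x^2.$$
The product is $O(\kappa^3)$, while the last sum is positive and of order $\kappa^2$. So $A'(1)<0$ for small $\kappa$.

In both cases the anchor's penalty is minimized at $w_0=1$. Hence $A_\eta=A-\eta\mathcal L'$ satisfies $A_\eta(1)=0$ and $A_\eta'(1)<0$.

**Step 5: removing the offsets.** Form the disjoint union of the anchor, with mass $1-\epsilon$, and the offset instance, with mass $\epsilon$. Give anchor states the features $(x,0,0)$ and the other states the features $(x(s),f(s))$. Write $w=(w_0,z)$. Uniformly for $z\in\mathbb D$ and $w_0$ near 1, we have $\langle c,1\rangle-1=O(|w_0-1|+\epsilon)$. Therefore
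$$F_\eta(w)=\Big(A_\eta(w_0)+O(\epsilon),\ \ \epsilon\big[G(z)+O(|w_0-1|+\epsilon)\big]\Big).\tag{8}$$
Choose $\tau>0$ small, and then $\epsilon$ small. By (8), the set $[1-\tau,1+\tau]\times\mathcal A$ is a trap. The concentration coefficient of the union is the larger of the two coefficients, so it depends on neither $\epsilon$ nor $\eta$. This proves (a).

If an ergodic target chain is wanted, mix $P$ with a small probability of resetting to $d$. This preserves the strict inequalities and does not increase $K$.

**Step 6: two stationary points.** Repeat Step 5 with $G_0(z)=(\frac14-z_1^2,\,-z_2)\in\mathcal C$. Consider the two boxes
$$|w_0-1|\le\tau,\qquad \pm z_1\in[\tfrac14,\tfrac34],\qquad |z_2|\le\tfrac14.$$
On each box, every component of $F_\eta$ has opposite signs on the corresponding pair of faces. By the Poincaré–Miranda theorem, each box contains a zero. If the two zeros had equal predictions, $F_\eta$ would vanish on the segment between them. But that segment crosses $z_1=0$, where the $z_1$ component is positive. ∎

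### Proof of Corollary 1

By (3), $m=\inf h'$ is positive and $N'\ge\beta\sigma'^2/(4m\sigma)$. Also, $h$ is positive and increasing, so $h(x)\ge m(x-x_0)$. Using $\sigma(x_0)\ge1-\beta$,
$$\frac\beta{4m}\int_{x_0}^x\frac{\sigma'^2}\sigma\le N(x)-N(x_0)\le\frac{\sigma(x)-\sigma(x_0)}{h(x)}\le\frac{\sigma(x)-\sigma(x_0)}{m(x-x_0)}.$$
This is (4). For the identity and exponential links it reads $\beta\log(\sigma(x)/\sigma(x_0))\le4$, which fails for large $x$. For softplus, the left side of (4) grows like $x\log x$ and the right side like $x$. For $p<1$, the two sides grow like $x$ and $x^p$.

For $p>1$, dividing (4) by $x^p$ and letting $x\to\infty$ gives $\beta p^2/(p-1)\le4$. Conversely, $g=1/x$ has $h'=1$ and $N'\ge(p-1)x^{p-2}$. So (3) holds whenever $\beta p^2\le4(p-1)$. ∎

### Proof of Corollary 2

The rule $\sigma=\exp$, $g=1$ is not affine, and it violates (3) because $h'=0$. Take the offset instance from Step 6 with mass $\epsilon$. Add an absorbing state of mass $1-\epsilon$ with $x=0$ and $f=0$. Let $\mathcal H=\{x+f^\top z:z\in\mathbb D\}$, and let $c_z$ be the normalized ratio.

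The projection of $Y_\beta c$ minimizes $\log\langle e^u,1\rangle-\langle Y_\beta c,u\rangle$ over $\mathcal H$. This objective is strictly convex in $u$ modulo constants. So $c_z$ is a fixed point whenever $\langle Y_\beta c_z-c_z,f\rangle=0$.

The normalizer is $1+O(\epsilon)$, so this vector equals $\epsilon[G(z)+O(\epsilon)]$. As in Step 6, it has two zeros with different $u$. They give different ratios, since $u=0$ at the added state. ∎

### Proof of Theorem 2

Suppose (3) holds for every $\beta<1$. Letting $\beta\to1$ gives
$$4\sigma(x)\,(\sigma/h)'(x)\,h'(y)\ge\sigma'(x)^2.$$
At $y=x$ this rearranges to $(\sigma'-2\sigma h'/h)^2\le0$. Hence $\sigma=\kappa h^2$ for a constant $\kappa>0$. Substituting back gives $h'(y)\ge h'(x)$ for all $x,y$, so $h$ is affine. This is the stated form.

Conversely, for such a rule $N'\ge\kappa h'$. Thus $4\sigma N'h'\ge\sigma'^2$, and (3) holds.

Any other rule violates (3) at some $\beta_0$. If it is affine, use Proposition 1 with $\kappa=\beta^{-3}$. Otherwise, for $\beta\ge\beta_0$ set
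$$\lambda=\frac{1-\beta}{1-\beta_0},\qquad\theta=\frac{\lambda\beta_0}\beta\le\lambda\le1.$$
Take the instance of Theorem 1(a) for discount $\beta_0$ and penalty weight $\eta/\lambda$. Replace $P$ by $(1-\theta)I+\theta P$. At discount $\beta$, the new instance has residual
$$\beta\theta(Yc-c)+(1-\beta)(1-c)=\lambda\,(Y_{\beta_0}c-c).$$
Its field with penalty weight $\eta$ is therefore $\lambda$ times the old field, and has the same trap. Its concentration coefficient is at most
$$1+\theta(K_0-1)\le1+\frac{K_0-1}{1-\beta_0}(1-\beta).\qquad∎$$

### Proof of Lemma 3

Let $t$ attain the maximum at $(a,x)$, with $t=a/x$ if $R=\infty$. Then $x\,q_R(a,x)=a^2-(a-tx)^2\le a^2$.

For the second claim, assume by symmetry that $x\ge y$. Since $q_R(b,y)\ge2tb-t^2y$, the left side is at most
$$2t(a-b)(x-y)-t^2(x-y)^2\le(a-b)^2.\qquad∎$$

### Proof of Theorem 3

Add a symbol $\bot$ at which every prediction equals 1. Let $\mathbb E_\circ$ be the expectation that gives $(s,s')$ probability $\beta d(s)P(s,s')$ and $(\bot,s')$ probability $(1-\beta)d(s')$. With frozen predictions $\bar u=\Phi\bar w$, the expected update is
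$$F(\bar w,w)=\mathbb E_\circ\big[q_R(\bar u(s),u(s'))\,\phi(s')\big]-\sum_sd(s)u(s)\phi(s).$$
For two pairs of weights, Lemma 3 gives
$$\big(F(\bar w_1,w_1)-F(\bar w_2,w_2)\big)^\top(w_1-w_2)\le\beta\|\bar u_1-\bar u_2\|^2-\|u_1-u_2\|^2.\tag{9}$$

(a) The function $q_R$ is continuous and nonincreasing in its second argument. So for every $\bar w\in\mathbb R^k$, the map $-F(\bar w,\cdot)$ is the gradient of a strongly convex function. When $R=\infty$, that function is $\frac12\|u\|^2-\langle Y_\beta\bar u^2,\log u\rangle$, which tends to infinity at the boundary of $\Omega$. In either case $F(\bar w,\cdot)$ has a unique zero. Applying (9) to two such zeros gives the contraction.

(b) Banach's theorem gives a unique zero $\hat w$ of $F(w)=F(w,w)$. By (9),
$$(F(w_1)-F(w_2))^\top(w_1-w_2)\le-(1-\beta)\|\Phi(w_1-w_2)\|^2.$$
So $|w(t)-\hat w|$ decays exponentially while the flow exists.

For $R=\infty$ we must check that the flow stays in $\Omega$. Monotonicity makes $|F(w(t))|$ nonincreasing. On the other hand, for fixed $w_+\in\Omega$, the term $(1-\beta)/u$ forces $F(w)^\top w_+\to\infty$ as $w$ approaches a boundary point. The boundary is therefore never reached.

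(c) For finite $R$ the sampled update is Lipschitz in $w$. With $D_t=|w_t-\hat w|^2$, there are thus constants $C,\lambda>0$ such that
$$\mathbb E[D_{t+1}\mid w_0,\dots,w_t]\le(1+C\alpha_t^2)D_t-\lambda\alpha_tD_t+C\alpha_t^2.$$
By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $D_t$ converges and $\sum\alpha_tD_t<\infty$. Since $\sum\alpha_t=\infty$, the limit is zero. ∎

### Proof of Theorem 4

**Upper bound.** For every $v\in\operatorname{span}\Phi$ and every function $f$,
$$\langle\hat u,v\rangle=\mathbb E_\circ\big[q_R(\hat u(s),\hat u(s'))\,v(s')\big],\qquad\mathbb E_\circ\big[u^*(s)^2f(s')\big]=\langle c^*,f\rangle.\tag{10}$$
Taking $v=\hat u$ and applying Lemma 3 gives $\|\hat u\|^2\le\beta\|\hat u\|^2+1-\beta$. Hence $\|\hat u\|\le1$.

Now let $v\ge0$ attain $\varepsilon^*$. Put $t=u^*(s)/u^*(s')$, which lies in $[0,R]$, and define
$$\mathcal B(f_1,f_2)=\mathbb E_\circ[t\,f_1(s)f_2(s')].$$
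Using this $t$ in the maximum defining $q_R$, and then (10),
$$\langle\hat u,v\rangle\ge2\mathcal B(\hat u,v)-\mathbb E_\circ\big[t^2\hat u(s')v(s')\big]=2\mathcal B(\hat u,v)-\langle\hat u,v\rangle.$$
Equation (10) also gives $\mathcal B(u^*,v)=\langle u^*,v\rangle$. With $\Delta=\hat u-u^*$, which vanishes at $\bot$, we obtain $\mathcal B(\Delta,v)\le\langle\Delta,v\rangle$.

Write $v=u^*+e$. Since $\mathcal B(\Delta,u^*)=\beta\langle\Delta,u^*\rangle$,
$$-(1-\beta)\langle\Delta,u^*\rangle\le\langle\Delta,e\rangle-\mathcal B(\Delta,e)\le(1+\sqrt\beta)\,\|\Delta\|\,\|e\|.$$
The last step is Cauchy–Schwarz, with $\mathbb E_\circ[\Delta(s)^2]=\beta\|\Delta\|^2$ and $\mathbb E_\circ[t^2e(s')^2]=\|e\|^2$.

Finally, $\|u^*+\Delta\|\le1=\|u^*\|$ implies $-\langle\Delta,u^*\rangle\ge\frac12\|\Delta\|^2$. Hence $\|\Delta\|\le2\|e\|/(1-\sqrt\beta)$.

**Lower bound.** Let $J=2^n\ge4$ be the largest power of two not exceeding $1/(1-\beta)$. Take states $0,\dots,n$, with $d(i)=\epsilon$ for $i\ge1$. State 0 moves to state 1 with probability $\epsilon/d(0)$ and otherwise stays. The other states follow $1\to2\to\dots\to n\to0$. Then $d$ is stationary for $P$, so $u^*=1$.

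Set $f(0)=1$ and $f(i)=2^{n+1-i}$ for $i\ge1$. Define
$$u=\frac f{\|f\|},\qquad\Gamma=\frac{Y_\beta u^2-u^2}{u},\qquad v=1+\kappa\mathbf 1_{\{1\}},\qquad\kappa=-\frac{\langle\Gamma,1\rangle}{\epsilon\,\Gamma(1)}.$$
Then $\langle\Gamma,u\rangle=\langle\Gamma,v\rangle=0$. So for the linearly independent features $u$ and $v$, the fixed point is $\hat u=u$.

By stationarity and $\|u\|=1$,
$$\langle\Gamma,1\rangle=\beta\sum_{s,s'}d(s)P(s,s')\frac{(u(s)-u(s'))^2}{u(s')}+(1-\beta)\big\langle(u-1)^2,\,1+1/u\big\rangle.$$
As $\epsilon\to0$ we have $\|f\|=1+O(\epsilon)$. The first sum is at most $2J\epsilon+o(\epsilon)$, and the inner product is at most $\frac43J^2\epsilon+o(\epsilon)$. Since $(1-\beta)J\le1$,
$$0\le\langle\Gamma,1\rangle\le\tfrac{10}3J\epsilon+o(\epsilon).$$
Also $-\Gamma(1)\to J-1/J\ge\frac{15}{16}J$. Therefore $0\le\kappa\le\frac{32}9+o(1)$.

We have $\varepsilon^*\le\kappa\sqrt\epsilon$ and $\|\hat u-1\|\ge(\frac34J-o(1))\sqrt\epsilon$. In particular $\varepsilon^*>0$, by the upper bound. The ratio of the two errors is at least $\frac{27}{128}J-o(1)$. Since $J>1/(2(1-\beta))$, this exceeds $1/(10(1-\beta))$ for small $\epsilon$. ∎
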